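\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\EMDL}{\mathcal{EMDL}}
\newcommand{\idis}{\varovee}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\sdim}{sdim}

\title{The Sampling Dimension of Modal Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a random subteam must be in order to falsify a formula of extended modal dependence logic, given that the whole team is $\eps$-far from satisfying it. For a formula of lower dimension $d$ and upper dimension $D\ge 2$, we show that $O((\log D)^{1-1/d}/\eps)$ random states suffice. As a bound in terms of the two dimensions, this is optimal up to an absolute constant factor. We then consider the worst case over an arbitrary set of formulas, and determine the exponents with which the required sample size can grow in the size of the team. They are exactly $0$ and the real numbers in $[1/2,1]$. For sets of bounded lower dimension, they are exactly $0,1/2,2/3,3/4,\dots$
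\end{abstract}

\section{Introduction}

Dependences often have to be checked in data that is too large to be inspected in full. Logics with team semantics, beginning with the dependence logic of V\"a\"an\"anen \cite{va07}, provide a general language for such dependences. In the modal setting \cite{va08} the data is a \emph{team}, that is, a set of states of a Kripke model. Two basic logics in this setting are extended modal dependence logic $\EMDL$ \cite{ehmmvv} and modal logic with intuitionistic disjunction $\ML(\idis)$. Hella, Luosto, Sano and Virtema \cite{hlsv} proved that they define the same properties of teams.

The same authors attached two numbers to each formula $\varphi$ of these logics. The \emph{lower dimension} $\dim(\varphi)$, which adapts the coherence of Jarmo Kontinen \cite{kontinen}, bounds the size of the minimal teams that falsify $\varphi$. The \emph{upper dimension} $\Dim(\varphi)$ bounds the number of maximal teams that satisfy $\varphi$. Upper dimension has since become a tool for succinctness and undefinability results \cite{lv,hlv}, and the study of coherence has continued in first-order dependence logic \cite{barlag}.

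Lower dimension guarantees that a team falsifying $\varphi$ has a small subteam falsifying $\varphi$. It does not say how common such subteams are. In this paper we ask how large a \emph{random} subteam has to be. Call a finite team \emph{$\eps$-far} from $\varphi$ if at least an $\eps$-fraction of its states must be removed to make $\varphi$ true. We define the \emph{sampling dimension} $\sdim(\varphi)$ to be, in essence, the least $c$ such that $c/\eps$ random states of any $\eps$-far team are likely to falsify $\varphi$. Our first main result is that the two dimensions of \cite{hlsv} control this number jointly: if $\Dim(\varphi)\ge2$, then
\[
  \sdim(\varphi)\;\le\;2\,\bigl(\log_2\Dim(\varphi)\bigr)^{1-1/\dim(\varphi)}.
\]
Whatever bounds (at least $2$) are imposed on the two dimensions, some formula obeying them attains the resulting estimate within a factor of $32$. A consequence is a robust form of coherence: if almost all subteams of size $\dim(\varphi)$ satisfy $\varphi$, then so does almost the whole team.

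Our second main result concerns sets of formulas, such as the set of all dependence atoms. Here the worst-case sample size may grow with the size $m$ of the team, and we study the exponent of this growth for teams that are far by a constant fraction. The dependence atoms have exponent $1/2$. We prove that no set of formulas has a smaller positive exponent: if $O(m^{0.49})$ states suffice for every fixed $\eps$, then $m^{o(1)}$ states suffice. This is the only gap, since every real number in $[1/2,1]$ is an exponent. If the lower dimension is bounded, however, only the exponents $1-1/j$, with $j$ a positive integer, remain. Throughout, our lower bounds concern the size of a sample that itself falsifies the formula. They do not address statistical tests that are allowed to reject a team satisfying it.

For a single functional dependence, our notion of distance and sample bounds of square root type go back to Kivinen and Mannila \cite{km}. Sample-based testing in general is studied in \cite{gr,bfh}. The closest earlier result that we know is the hypergraph birthday lemma of Chen, Fei and Patel \cite[Lemma 2.2]{cfp}, which extends an argument of Dolev and Ron \cite{dr}; see also \cite{fei}. It states that if every vertex cover of a $d$-uniform hypergraph on $n$ vertices has probability mass at least $\eps$, then $10d^2n^{1-1/d}/\eps$ samples contain an edge with probability at least $0.99$. Corollary~\ref{weighted} removes the factor $d^2$ and replaces $n$ by the binary logarithm of the number of maximal independent sets. This logarithm is at most $n$, and it can stay bounded as $n$ grows. The latter point is essential for us, since Kripke models can be arbitrarily large.

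Our proof of the first main result uses the satisfiability coding argument of Paturi, Pudl\'ak and Zane \cite{ppz}. The gap below $1/2$ is derived from a container theorem of Campos and Samotij \cite{cs}. Containers were brought into property testing by Blais and Seth \cite{bs}; see also \cite{csy}.

\section{Background}

We begin by recalling the logics and their two dimensions. We then describe a way of turning set systems into formulas, which will supply our examples.

\subsection{Modal logics with team semantics}

The formulas of $\ML$ are built from literals $p$ and $\lnot p$ using $\land$, $\lor$, $\Diamond$ and $\Box$. The logic $\ML(\idis)$ has the further connective $\idis$. The logic $\EMDL$ has instead the atoms $\dep{\psi_1,\dots,\psi_n,\chi}$, whose arguments are $\ML$-formulas. By a \emph{formula} we mean a formula of $\ML(\idis)$ or $\EMDL$.

Let $K=(W,R,V)$ be a Kripke model and $T\subseteq W$ a team. We write $R[T]$ for the set of successors of states in $T$, and we write $T\models\varphi$ for $K,T\models\varphi$ when $K$ is understood.

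\begin{definition}
Satisfaction is defined by the following clauses.
\begin{itemize}
\item $T\models p$ if $T\subseteq V(p)$, and $T\models\lnot p$ if $T\cap V(p)=\emptyset$.
\item $T\models\varphi\land\psi$ if $T$ satisfies both formulas, and $T\models\varphi\idis\psi$ if it satisfies at least one of them.
\item $T\models\varphi\lor\psi$ if $T=T'\cup T''$ with $T'\models\varphi$ and $T''\models\psi$.
\item $T\models\Box\varphi$ if $R[T]\models\varphi$.
\item $T\models\Diamond\varphi$ if $S\models\varphi$ for some $S\subseteq R[T]$ that contains a successor of each state in $T$.
\item $T\models\dep{\psi_1,\dots,\psi_n,\chi}$ if any two states of $T$ that agree on $\psi_1,\dots,\psi_n$ also agree on $\chi$.
\end{itemize}
\end{definition}

Every formula is true in the empty team and is \emph{downward closed}: its truth is inherited by subteams. Moreover, two teams satisfy the same formulas if each state of either team is bisimilar to a state of the other \cite{hlsv}.

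\subsection{Lower and upper dimension}

A \emph{minimal counterexample} to $\varphi$ is a team that falsifies $\varphi$ although all its proper subteams satisfy $\varphi$. We let $M(\varphi,K)$ be the family of maximal teams of $K$ that satisfy $\varphi$.

\begin{definition}[\cite{hlsv}]
The \emph{lower dimension} $\dim(\varphi)$ is the least upper bound in $\mathbb N$ for the sizes of the minimal counterexamples to $\varphi$ in all Kripke models. The \emph{upper dimension} $\Dim(\varphi)$ is the maximum of $|M(\varphi,K)|$ over all Kripke models $K$.
\end{definition}

\begin{proposition}[\cite{hlsv}]\label{known}
Let $\varphi$ be a formula.
\begin{enumerate}
\item Both dimensions are finite, and $\dim(\varphi)\le\Dim(\varphi)$.
\item Each team of $K$ that satisfies $\varphi$ is included in a member of $M(\varphi,K)$.
\item $\Dim(\Diamond\varphi)\le\Dim(\varphi)$.
\item If $\varphi\in\ML(\idis)$ has $k$ occurrences of $\idis$, then $\Dim(\varphi)\le2^k$.
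\item $\Dim(\dep{p_1,\dots,p_n,q})=2^{2^n}$ for distinct symbols $p_1,\dots,p_n,q$.
\end{enumerate}
\end{proposition}

Let $X$ be a finite nonempty set, and let $\Delta$ be a nonempty downward closed family of subsets of $X$. Fix a surjection onto $X$ from the truth assignments to sufficiently many proposition symbols. This gives every state a \emph{label} in $X$. For each maximal $F\in\Delta$, take an $\ML$-formula saying that the label is in $F$, and let $\varphi_\Delta$ be the intuitionistic disjunction of these formulas. Then
\[
  T\models\varphi_\Delta\quad\Longleftrightarrow\quad\text{the set of labels occurring in $T$ belongs to }\Delta .
\]
It follows that $\dim(\varphi_\Delta)$ is the largest size of a minimal subset of $X$ outside $\Delta$ (or $0$ if there is none), and that $\Dim(\varphi_\Delta)$ is the number of maximal members of $\Delta$. A \emph{canonical team} is a team with exactly one state of each label.

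\section{Sampling dimension}

In this section we define the sampling dimension and estimate it in terms of the lower and upper dimension. We then show that the estimate is sharp.

\subsection{Random subteams}

Let $T$ be a finite team and $t\ge0$. The random subteam $T_t$ of \emph{intensity} $t$ contains each state of $T$ independently with probability $1-e^{-t}$. Equivalently, $T_t$ is the set of states seen in $N$ independent uniform draws from $T$, where $N$ is Poisson distributed with mean $t|T|$.

Assume that $T\not\models\varphi$, and put
\[
  h(t):=-\ln\Pr[T_t\models\varphi].
\]
The function $h$ is continuous, $h(0)=0$, and $h(t)>0$ for $t>0$. The union of independent copies of $T_s$ and $T_t$ is distributed as $T_{s+t}$. Hence downward closure gives
\begin{equation}\label{super}
  h(s+t)\ge h(s)+h(t).
\end{equation}
In particular, $h$ is strictly increasing and unbounded.

\begin{definition}
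Let $T$ be a finite team.
\begin{enumerate}
\item The \emph{defect} $\tau_\varphi(T)$ is the least size of a set $S\subseteq T$ with $T\setminus S\models\varphi$. For $\eps>0$, the team $T$ is \emph{$\eps$-far from} $\varphi$ if it is nonempty and $\tau_\varphi(T)\ge\eps|T|$.
\item If $T\not\models\varphi$, the \emph{threshold} $\theta_\varphi(T)$ is the unique $t$ with $\Pr[T_t\models\varphi]=1/e$.
\item The \emph{sampling dimension} $\sdim(\varphi)$ is the supremum of $\theta_\varphi(T)\,\tau_\varphi(T)$ over all finite teams $T\not\models\varphi$ of all Kripke models.
\end{enumerate}
\end{definition}

We put $\sup\emptyset=0$, and omit the subscript $\varphi$ when possible. Thus $\sdim(\varphi)$ is the least $c\ge0$ with the following property: for every $\eps>0$, a Poisson number of draws with mean $c/\eps$ from an $\eps$-far team falsifies $\varphi$ with probability at least $1-1/e$. By \eqref{super}, multiplying the mean by an integer $\ell$ reduces the error probability to at most $e^{-\ell}$.

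The next lemma consists of two union bounds. The second is the familiar argument for finite hypothesis classes in learning theory \cite{occam}.

\begin{lemma}\label{basic}
Let $T$ be a finite team with $T\not\models\varphi$.
\begin{enumerate}
\item If $S\subseteq T$ and $S\not\models\varphi$, then $\theta(T)\le\theta(S)\le1+\ln|S|$.
\item $h(t)\ge t\,\tau(T)-\ln\Dim(\varphi)$. Consequently, $\sdim(\varphi)\le1+\ln\Dim(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Pr[T_t\models\varphi]\le\Pr[S_t\models\varphi]\le\Pr[S_t\ne S]\le|S|e^{-t}$.

(ii) If $U\in M(\varphi,K)$, then $|T\setminus U|\ge\tau(T)$, and so $\Pr[T_t\subseteq U]\le e^{-t\tau(T)}$. Now sum over $U$ and use Proposition~\ref{known}(ii).
\end{proof}

\subsection{Combining the two dimensions}

By Lemma~\ref{basic}(ii), the upper dimension forces $h$ to be large at high intensities. We show next that the lower dimension limits how fast $h$ can grow, so that $h$ must be large already at a lower intensity. The proof is a biased version of the satisfiability coding argument of \cite{ppz}. That argument was used in a similar way by Traxler \cite{traxler} and Amano \cite{amano} to bound the average sensitivity of CNF formulas.

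\begin{lemma}\label{scaling}
Let $\dim(\varphi)\le d$, and let $T$ be a finite team with $T\not\models\varphi$. Then $h(t)/t^d$ is nonincreasing for $t>0$.
\end{lemma}

\begin{proof}
It suffices to show that $t\,h'(t)\le d\,h(t)$. Let $\Delta=\{S\subseteq T\mid S\models\varphi\}$. For $S\in\Delta$, put
\[
  \pi(S):=(1-e^{-t})^{|S|}e^{-t|T\setminus S|},\qquad
  B(S):=\{w\in T\mid S\cup\{w\}\notin\Delta\},
\]
and let $P:=\sum_{S\in\Delta}\pi(S)=e^{-h(t)}$. The derivative of $\pi(S)$ with respect to $t$ is
\[
  \sum_{w\in S}\pi(S\setminus\{w\})-|T\setminus S|\,\pi(S).
\]
We sum this over $S\in\Delta$. Since $\Delta$ is downward closed, the positive terms are of the form $\pi(S')$ with $S'\in\Delta$, and each $S'$ occurs $|T\setminus S'|-|B(S')|$ times. Hence $P'=-\sum_{S\in\Delta}\pi(S)|B(S)|$, that is,
\begin{equation}\label{hazard}
  h'(t)=\sum_{S\in\Delta}\frac{\pi(S)}{P}\,|B(S)|.
\end{equation}

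Let $\prec$ be a linear order on $T$. Build a random member of $\Delta$ by starting from $\emptyset$ and going through the states in this order. A state is skipped if adding it would lead out of $\Delta$; otherwise it is added with probability $1-e^{-t}$. For $S\in\Delta$, let $b(S,\prec)$ be the number of states $w$ such that
\[
  \{v\in S\mid v\prec w\}\cup\{w\}\notin\Delta .
\]
These states lie outside $S$, and they are exactly the states skipped on the run that produces $S$. Thus $S$ is produced with probability $\pi(S)e^{t\,b(S,\prec)}$, and therefore
\begin{equation}\label{kraft}
  \sum_{S\in\Delta}\frac{\pi(S)}{P}\,e^{t\,b(S,\prec)}=\frac1P=e^{h(t)}.
\end{equation}

If $w\in B(S)$, then $S\cup\{w\}$ includes a minimal counterexample $E$. We have $w\in E$ and $|E|\le d$, and $w$ is counted in $b(S,\prec)$ whenever it is the last element of $E$. Hence the average of $b(S,\prec)$ over all orders is at least $|B(S)|/d$. We now average \eqref{kraft} over all orders. Jensen's inequality and \eqref{hazard} give $e^{h(t)}\ge e^{t\,h'(t)/d}$, as required.
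\end{proof}

\begin{theorem}\label{main}
Assume that $\dim(\varphi)\le d$ and $\Dim(\varphi)\le2^L$, where $d,L\ge1$. If $T$ is a finite team with defect $\tau>0$, and $0<t\tau\le2L$, then
\[
  \Pr[T_t\models\varphi]\le\exp\Bigl(-L\Bigl(\frac{t\tau}{2L}\Bigr)^{d}\Bigr).
\]
In particular, $\sdim(\varphi)\le2L^{1-1/d}$.
\end{theorem}

\begin{proof}
Let $s=2L/\tau$. By Lemma~\ref{basic}(ii), $h(s)\ge2L-L\ln2\ge L$. Since $t\le s$, Lemma~\ref{scaling} gives $h(t)\ge L(t/s)^d$, which is the first claim. For $t=2L^{1-1/d}/\tau$ it yields $h(t)\ge1$, whence $\theta(T)\,\tau\le2L^{1-1/d}$.
\end{proof}

The theorem extends to a fixed number of draws from an arbitrary distribution.

\begin{corollary}\label{weighted}
Let $\varphi$, $d$ and $L$ be as in Theorem~\ref{main}, and let $\eps>0$. Let $\mu$ be a probability distribution on a finite team $T$ such that $\mu(S)\le1-\eps$ for every subteam $S\models\varphi$. If $q\ge25L^{1-1/d}/\eps$, then the team formed by $q$ independent draws from $\mu$ falsifies $\varphi$ with probability at least $0.99$.
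\end{corollary}

\begin{proof}
Suppose first that $\mu$ has rational values; in this case we only use $q\ge24L^{1-1/d}/\eps$. In a disjoint union of copies of the model there is a finite team $T'$ whose uniform distribution projects to $\mu$. A subteam of $T'$ satisfies $\varphi$ if and only if its projection does, so $T'$ is $\eps$-far from $\varphi$. Theorem~\ref{main} gives $q/2\ge6\,\theta(T')|T'|$.

Let $N$ be Poisson distributed with mean $q/2$. By \eqref{super}, $N$ draws satisfy $\varphi$ with probability at most $e^{-6}$. Since $\Pr[N\le q]\ge1/2$, downward closure implies that $q$ draws satisfy $\varphi$ with probability at most $2e^{-6}<0.01$.

An arbitrary $\mu$ is a limit of rational distributions that meet the assumption with $24\eps/25$ in place of $\eps$. The claim follows by continuity.
\end{proof}

Taking $\varphi=\varphi_\Delta$, where $\Delta$ is the family of independent sets of a hypergraph, we obtain the strengthening of \cite[Lemma 2.2]{cfp} described in the introduction.

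If $\dim(\varphi)\le d\le|T|$, then $T$ satisfies $\varphi$ as soon as all its $d$-element subteams do. The next corollary allows exceptions, with a bound that does not depend on the size of $T$.

\begin{corollary}
Let $\varphi$, $d$ and $L$ be as in Theorem~\ref{main}, with $d$ an integer, and let $T$ be a finite team with $m\ge d$ states. If at most a $\delta$-fraction of the $d$-element subteams of $T$ falsify $\varphi$, then
\[
  \tau(T)\le2\,(3\delta)^{1/d}L^{1-1/d}\,m.
\]
\end{corollary}

\begin{proof}
We may assume that $\eps:=\tau(T)/m$ is positive. By downward closure, for each $k\le d$ at most a $\delta$-fraction of the $k$-element subteams falsify $\varphi$. Hence
\[
  \Pr[T_{1/m}\not\models\varphi]\le\sum_{k=1}^d\delta\binom mk m^{-k}\le(e-1)\delta .
\]
Let $x=L(\eps/2L)^d$, and note that $x\le1/2$. By Theorem~\ref{main}, the same probability is at least $1-e^{-x}\ge3x/4$. Thus $x\le3\delta$, which is the claim.
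\end{proof}

\subsection{Sharpness of the estimate}

\begin{example}
Let $\varphi$ be the atom $\dep{p_1,\dots,p_n,q}$. Then $\dim(\varphi)=2$, and we may take $L=2^n$. A team with one state for each truth assignment has defect $2^n$, and $h(t)=-2^n\ln(1-(1-e^{-t})^2)$. Since $h(t)/t^2\to2^n$ as $t\to0$, Lemma~\ref{scaling} gives $h(t)\le2^nt^2$. Thus the threshold is at least $2^{-n/2}$, and
\[
  2^{n/2}\le\sdim(\dep{p_1,\dots,p_n,q})\le2\cdot2^{n/2}.
\]
\end{example}

We now show that Theorem~\ref{main} is sharp in the whole range of the two parameters.

\begin{theorem}\label{sharp}
For every integer $d\ge2$ and every real $L\ge1$ there is a formula $\varphi$ with $\dim(\varphi)\le d$, $\Dim(\varphi)\le2^L$ and $\sdim(\varphi)\ge L^{1-1/d}/16$.
\end{theorem}

\begin{proof}
If $L<2$, we can take $\varphi=p$, since $\sdim(p)=1$. Otherwise put
\[
  k:=\min\{d-1,\lfloor L/2\rfloor\},\qquad n:=\lfloor L/2k\rfloor .
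\]
Then $kn\ge L/4$ and $1\le n\le L$. Moreover, $k+1=d$ or $n=1$, so that $n^{(k+1)/d}=n$.

Let $X$ consist of $n$ disjoint blocks of size $2k$. Let $\Delta$ be the family of subsets of $X$ with at most $k$ elements in each block, and let $\varphi=\varphi_\Delta$. Then $\dim(\varphi)=k+1\le d$ and $\Dim(\varphi)=\binom{2k}{k}^n\le2^L$.

A canonical team $T$ has defect $kn$. For $t=n^{-1/d}/4$ we have
\[
  \Pr[T_t\not\models\varphi]\le n\binom{2k}{k+1}t^{k+1}\le\frac14,
\]
and so $\theta(T)\ge t$. Hence $\sdim(\varphi)\ge knt\ge L^{1-1/d}/16$.
\end{proof}

For formulas that begin with a diamond, the sampling dimension can be determined up to an additive constant. The reason is that the diamond turns upper dimension into lower dimension.

\begin{proposition}
For every formula $\varphi$ we have $\dim(\Diamond\varphi)=\Dim(\varphi)$ and
\[
  \ln\Dim(\varphi)\le\sdim(\Diamond\varphi)\le1+\ln\Dim(\varphi).
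\]
\end{proposition}

\begin{proof}
Let $D=\Dim(\varphi)$. The upper bounds follow from Proposition~\ref{known} and Lemma~\ref{basic}(ii).

For the lower bounds, choose $K=(W,R,V)$ with $M(\varphi,K)=\{U_1,\dots,U_D\}$. Add new states $w_1,\dots,w_D$, and let the successors of $w_i$ be the states in $W\setminus U_i$. This does not affect satisfaction in teams included in $W$. A subteam $S$ of $T=\{w_1,\dots,w_D\}$ satisfies $\Diamond\varphi$ if and only if there is $j$ such that $U_j$ meets $W\setminus U_i$ for every $w_i\in S$. As the teams $U_i$ are pairwise incomparable, this says that $w_j\notin S$ for some $j$.

Thus $T$ is a minimal counterexample to $\Diamond\varphi$, and its defect is $1$. For $t=\ln D$ we have $\Pr[T_t\models\Diamond\varphi]=1-(1-1/D)^D>1/e$. Hence the threshold of $T$ is at least $\ln D$.
\end{proof}

For instance, $\Diamond\bigwedge_{i=1}^k(p_i\idis\lnot p_i)$ has lower dimension $2^k$. By contrast, no $\ML(\idis)$-formula with $k$ occurrences of $\idis$ has sampling dimension above $k+1$.

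\section{Sampling exponents}

For a single formula, the sample size is bounded independently of the team. For a set of formulas this need not be so. In this section we determine the possible exponents of growth, first under a bound on the lower dimension and then in general.

\begin{definition}
Let $\Gamma$ be a set of formulas. For $0<\eps\le1$ and $m\ge1$, let
\[
  s_\Gamma(\eps,m):=\sup\{\theta_\varphi(T)\,|T| \mid \varphi\in\Gamma,\ T\text{ is $\eps$-far from }\varphi,\ |T|\le m\}.
\]
The \emph{sampling exponent} $\alpha(\Gamma)$ is the infimum of those $a\ge0$ such that $s_\Gamma(\eps,m)=O(m^a)$ for every fixed $\eps$.
\end{definition}

Here $\theta_\varphi(T)|T|$ is the expected number of draws at the threshold. By Lemma~\ref{basic}(i), $s_\Gamma(\eps,m)\le m(1+\ln m)$. Hence $\alpha(\Gamma)\le1$, and teams of bounded size can be ignored in estimating $\alpha(\Gamma)$. Below, implicit constants and the phrase ``sufficiently large $m$'' may depend on $\Gamma$, on $\eps$ and on the chosen exponents, but never on $\varphi$ or $T$.

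\subsection{Sets of bounded lower dimension}

\begin{definition}
Let $j\in\mathbb N$. A sequence $E_1,\dots,E_k$ of pairwise disjoint minimal counterexamples to $\varphi$ in one model is \emph{$j$-free} if $S_1\cup\dots\cup S_k\models\varphi$ whenever $S_i\subseteq E_i$ and $|S_i|\le j$ for all $i$. A set $\Gamma$ is \emph{$j$-bounded} if there is a common finite bound on the lengths of the $j$-free sequences for formulas in $\Gamma$.
\end{definition}

For $j=1$, these sequences are essentially the complete tuples of missing edges of Holmsen \cite{holmsen}. We need a probabilistic form of the Sauer--Shelah lemma for larger alphabets, which is due to Karpovsky and Milman \cite{karpovsky}. We include the short proof.

\begin{lemma}\label{sauer}
Let $A_1,\dots,A_n$ be nonempty sets of size at most $a$, and let $r\in\mathbb N$. Assume that no projection of $\cA\subseteq A_1\times\dots\times A_n$ to $r+1$ coordinates is onto. Then a uniformly random tuple belongs to $\cA$ with probability at most $2^r(1-\frac1{2a})^n$.
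\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write $z=1-\frac1{2a}$. Let $\cA'$ be the set of $(n-1)$-tuples with some extension in $\cA$, and let $\cA''$ be the set of those with all extensions in $\cA$. Then $\cA'$ meets the assumption for $r$. If $r>0$, then $\cA''$ meets it for $r-1$, and if $r=0$, then $\cA''$ is empty. Therefore
\[
  \Pr[\cA]\le\Bigl(1-\frac1a\Bigr)\Pr[\cA']+\frac1a\Pr[\cA'']
  \le\Bigl(1-\frac1a+\frac1{2a}\Bigr)2^rz^{n-1}=2^rz^n.\qedhere
\]
\end{proof}

\begin{theorem}\label{coherent}
Assume that $\dim(\varphi)\le d$ for all $\varphi\in\Gamma$, where $d\in\mathbb N$, and that some formula in $\Gamma$ is false in some team. Let $j$ be the least number such that $\Gamma$ is $j$-bounded. Then $1\le j\le d$, and for each fixed $\eps\le1/d$ we have
\[
  s_\Gamma(\eps,m)=\Theta(m^{1-1/j}).
\]
In particular, $\alpha(\Gamma)=1-1/j$.
\end{theorem}

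\begin{proof}
Disjoint copies of one minimal counterexample form arbitrarily long $0$-free sequences, and no nonempty sequence is $d$-free. Hence $j$ exists, and $1\le j\le d$.

For the lower bound, let $m\ge d$ and $k=\lfloor m/d\rfloor$. Some $\varphi\in\Gamma$ has a $(j-1)$-free sequence $E_1,\dots,E_k$. Its union $T$ satisfies $k\le|T|\le dk\le m$ and $\tau(T)\ge k$, so $T$ is $1/d$-far from $\varphi$. A subteam of $T$ can falsify $\varphi$ only if it contains $j$ states of some $E_i$. Thus, for $t=(2k)^{-1/j}/d$,
\[
  \Pr[T_t\not\models\varphi]\le k\,(dt)^j=\tfrac12 .
\]
It follows that $\theta(T)|T|\ge tk=\Omega(m^{1-1/j})$.

For the upper bound, let $r$ bound the lengths of the $j$-free sequences, and let $T$ be $\eps$-far from some $\varphi\in\Gamma$. Choose a maximal family $E_1,\dots,E_\nu$ of pairwise disjoint minimal counterexamples included in $T$. Removing their union makes $\varphi$ true, so $\nu\ge\eps|T|/d$. Let $t=\theta(T)$ and $p=1-e^{-t}$.

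Let $A_i$ be the family of subsets of $E_i$ of size $\min\{j,|E_i|\}$; then $|A_i|\le2^d$. Let $I$ be the set of indices $i$ such that $T_t$ includes a member of $A_i$. The events $i\in I$ are independent, and each has probability at least $p^j$. For $i\in I$, choose $Y_i$ uniformly among the members of $A_i$ included in $T_t$. Conditionally on $I$, the sets $Y_i$ are independent, and by symmetry $Y_i$ is uniform on $A_i$.

Let $\cA\subseteq\prod_{i\in I}A_i$ consist of the tuples whose union satisfies $\varphi$. If $T_t\models\varphi$, then $(Y_i)_{i\in I}\in\cA$. No projection of $\cA$ to $r+1$ coordinates is onto, since by downward closure the corresponding teams $E_i$ would form a $j$-free sequence. Lemma~\ref{sauer} now gives
\[
  e^{-1}=\Pr[T_t\models\varphi]\le2^r\,\mathbb E\bigl[(1-2^{-d-1})^{|I|}\bigr]\le2^r\exp(-2^{-d-1}p^j\nu).
\]
Hence $p^j\le2^{d+1}(r+1)/\nu$, and so $p=O(|T|^{-1/j})$. Finally, $t\le(1+t)p$, and $t\le1+\ln d$ by Lemma~\ref{basic}(i). We conclude that $t|T|=O(|T|^{1-1/j})$. This upper bound holds for every $\eps$, so $\alpha(\Gamma)=1-1/j$.
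\end{proof}

\begin{corollary}\label{discrete}
The sampling exponents of sets of bounded lower dimension are exactly the numbers $1-1/j$, where $j$ is a positive integer.
\end{corollary}

\begin{proof}
Sets of valid formulas have exponent $0$, so by Theorem~\ref{coherent} no other values occur. For $j\ge2$, consider the formulas in the proof of Theorem~\ref{sharp} with $d=j$ and $L\ge2(j-1)$. They have lower dimension $j$. Choosing $j$ states from each block of a canonical team gives $(j-1)$-free sequences of unbounded length. Thus this set has exponent $1-1/j$.
\end{proof}

In the same way, Theorem~\ref{coherent} shows that the set of all dependence atoms has exponent $1/2$.

\subsection{The gap below the dependence atoms}

The proof of Theorem~\ref{coherent} relies on having many disjoint minimal counterexamples of bounded size. Without a bound on the lower dimension we use a different idea. We show that an exponent below $1/2$ forces the formulas to behave approximately as if their upper dimension were small, and that this in turn lowers the exponent.

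We use the following theorem. In it, a set is \emph{independent} if it includes no edge, and $C[p]$ is the random set that contains each element of $C$ independently with probability $p$.

\begin{proposition}[{Campos and Samotij \cite[Theorem B]{cs}}]\label{containers}
Let $H$ be a hypergraph on a finite set $X$, and let $0<p<\delta<1$. There are a family $\mathcal S$ of subsets of $X$, each of size at most $p|X|/\delta$, and sets $C_S\subseteq X$ for $S\in\mathcal S$, such that:
\begin{enumerate}
\item for every independent set $I$ there is $S\in\mathcal S$ with $S\subseteq I\subseteq C_S$;
\item for every $S\in\mathcal S$, the set $S\cup C_S[p]$ is independent with probability at least $(1-p)^{\delta|C_S\setminus S|}$.
\end{enumerate}
\end{proposition}

\begin{definition}
Let $c>0$. A set $\Gamma$ has \emph{$c$-small covers} if the following holds for every $\eps$ and all sufficiently large $m$. Whenever $T$ has $m$ states and is $\eps$-far from some $\varphi\in\Gamma$, there is a family $\cC$ of subteams of $T$ such that
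\begin{enumerate}
\item $|\cC|\le\exp(m^c)$,
\item $|T\setminus C|\ge\eps m/2$ for every $C\in\cC$, and
\item every subteam of $T$ that satisfies $\varphi$ is included in a member of $\cC$.
\end{enumerate}
\end{definition}

The family $\cC$ plays the role of $M(\varphi,K)$, but its members need not satisfy $\varphi$.

\begin{lemma}\label{covers}
If $2\alpha(\Gamma)<c<1$, then $\Gamma$ has $c$-small covers.
\end{lemma}

\begin{proof}
Fix $a$ with $\alpha(\Gamma)<a<c/2$. Let $T$ be $\eps$-far from $\varphi\in\Gamma$, where $m=|T|$ is sufficiently large. Put
\[
  t:=m^{a-1},\qquad p:=1-e^{-t},\qquad\delta:=m^{-a}/2 .
\]
Since $a<1/2$, we have $p<t<\delta$. Apply Proposition~\ref{containers} to the hypergraph on $T$ whose edges are the minimal counterexamples included in $T$, and let $\cC=\{C_S\mid S\in\mathcal S\}$. The independent sets are the subteams satisfying $\varphi$, so condition (iii) holds. As $pm/\delta\le2m^{2a}$, we have $|\cC|\le(m+1)^{2m^{2a}}\le\exp(m^c)$, which is condition (i).

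Let $C\in\cC$. By Proposition~\ref{containers}(ii) and downward closure,
\begin{equation}\label{likely}
  \Pr\bigl[C[p]\models\varphi\bigr]\ge(1-p)^{\delta m}=e^{-1/2}.
\end{equation}
Suppose that $|T\setminus C|<\eps m/2$. Then $|C|\ge m/2$ and $\tau(C)\ge\tau(T)-|T\setminus C|\ge\eps m/2$, so $C$ is $\eps/2$-far from $\varphi$. Since $\alpha(\Gamma)<a$, we obtain
\[
  \theta(C)\le\frac{s_\Gamma(\eps/2,m)}{m/2}\le m^{a-1}=t.
\]
But $C[p]$ is the random subteam of $C$ of intensity $t$, so this contradicts \eqref{likely}. Hence condition (ii) holds.
\end{proof}

The next lemma samples in two stages. Small covers guarantee that the first sample is still far from the formula. We can then apply the definition of the exponent to this much smaller team.

\begin{lemma}\label{twostage}
If $\Gamma$ has $c$-small covers and $c<1$, then $\alpha(\Gamma)\le c\,\alpha(\Gamma)$.
\end{lemma}

\begin{proof}
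Fix $a>\alpha(\Gamma)$ and $b$ with $c<b<1$. Let $T$ be $\eps$-far from $\varphi\in\Gamma$, where $m=|T|$ is sufficiently large, and let $\cC$ be as in the definition of small covers. Put $\rho=m^{b-1}$ and $U=T[\rho]$.

For $C\in\cC$, the binomial variable $|U\setminus C|$ has mean at least $\eps m^b/2$. By the Chernoff bound, it is below $\eps m^b/4$ with probability at most $\exp(-\eps m^b/16)$. Since $|\cC|\le\exp(m^c)$ and $c<b$, with probability at least $0.9$ we have both
\[
  m^b/2\le|U|\le2m^b\qquad\text{and}\qquad|U\setminus C|\ge\eps m^b/4\ \text{ for all }C\in\cC .
\]

Consider such a team $U$. Each of its subteams satisfying $\varphi$ is included in a member of $\cC$, so $U$ is $\eps/8$-far from $\varphi$. Since $a>\alpha(\Gamma)$,
\[
  \theta(U)\le\frac{s_\Gamma(\eps/8,2m^b)}{m^b/2}\le m^{ab-b}.
\]
Let $u=2m^{ab-b}$. By \eqref{super}, $\Pr[U_u\models\varphi]\le e^{-2}$ for each such $U$.

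Taking both stages together, we get $\Pr[U_u\models\varphi]\le0.1+e^{-2}<1/e$. The team $U_u$ contains each state of $T$ independently with probability $\rho(1-e^{-u})$, which by concavity is at most $1-e^{-\rho u}$. Therefore $\theta(T)\le\rho u$, that is, $\theta(T)\,m\le2m^{ab}$. This shows that $\alpha(\Gamma)\le ab$. Now let $a$ tend to $\alpha(\Gamma)$ and $b$ to $c$.
\end{proof}

\begin{theorem}\label{gap}
The following are equivalent for every set $\Gamma$ of formulas:
\begin{enumerate}
\item $\alpha(\Gamma)<1/2$;
\item $\Gamma$ has $c$-small covers for some $c\in(0,1)$;
\item $\alpha(\Gamma)=0$;
\item $\Gamma$ has $c$-small covers for every $c\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{covers}, (i) implies (ii), and (iii) implies (iv). Since $0\le\alpha(\Gamma)\le1$, Lemma~\ref{twostage} shows that (ii) implies (iii). Trivially, (iii) implies (i), and (iv) implies (ii).
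\end{proof}

\begin{remark}
The proof of Theorem~\ref{gap} uses only downward closure and the truth of formulas in the empty team. Hence the theorem holds equally for sets of formulas of first-order dependence logic, evaluated on finite teams over any class of structures. There it has content even for a single formula.
\end{remark}

\subsection{The full range of exponents}

In view of Corollary~\ref{discrete} and Theorem~\ref{gap}, one might expect a further gap between $1/2$ and $2/3$. We show that there are no further gaps.

\begin{theorem}\label{all}
For every real $\beta\in[1/2,1]$ there is a set $\Gamma$ of formulas with $\alpha(\Gamma)=\beta$.
\end{theorem}

\begin{proof}
By Corollary~\ref{discrete}, the set of all formulas has exponent $1$. Assume that $\beta<1$, and choose $\gamma\ge0$ such that $\beta=(\gamma+\frac12)/(\gamma+1)$.

For $k\ge2$, let $G$ be the group $(\mathbb Z/2\mathbb Z)^k$, and put $n=2^k$ and $r=\lceil n^\gamma\rceil$. The set of labels is $X=\{1,\dots,r\}\times G$, and we call $\{i\}\times G$ its $i$-th block. For $z\in G\setminus\{0\}$, let $\Delta_{i,z}$ be the family of subsets of $X$ that include no pair $\{(i,x),(i,x+z)\}$. Define
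\[
  \Delta:=\bigcap_{i=1}^r\ \bigcup_{z\ne0}\Delta_{i,z}.
\]
Thus a set belongs to $\Delta$ if in every block some nonzero difference is missing from it. Write $\varphi_k$ for $\varphi_\Delta$ and $\psi_{i,z}$ for $\varphi_{\Delta_{i,z}}$, using the same labelling for all of them. Let $\Gamma=\{\varphi_k\mid k\ge2\}$.

We first show that $\alpha(\Gamma)\ge\beta$. A canonical team $T$ has $m=rn$ states. It is $1/2$-far from $\varphi_k$, because a member of $\Delta$ contains at most half of each block. A subset of $G$ with at most $\sqrt n$ elements has at most $n/2<n-1$ nonzero differences. Hence a subteam falsifying $\varphi_k$ has at least $\ell=\lceil\sqrt n\,\rceil$ states in some block. For $t=1/(6\sqrt n)$ we get
\[
  \Pr[T_t\not\models\varphi_k]\le r\binom n\ell t^\ell\le r\Bigl(\frac{ent}{\ell}\Bigr)^{\ell}\le r\,2^{-\sqrt n},
\]
which tends to $0$ as $k$ grows. So for large $k$ we have $\theta(T)\,m\ge r\sqrt n/6=\Omega(m^\beta)$.

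For the converse inequality, let $T$ be any team with $m$ states that is $\eps$-far from some $\varphi_k$. Let $T^i$ consist of the states of $T$ whose label is in the $i$-th block. Then $\tau(T)=\sum_i\tau(T^i)$. Let $\tau^*=\max_i\tau(T^i)$. We claim that
\begin{equation}\label{taustar}
  \tau^*\ge\eps^2\max\{m/r,\,n\}.
\end{equation}
Clearly $\tau^*\ge\eps m/r$. Moreover, some $T^i$ is $\eps$-far from $\varphi_k$; let $u=|T^i|$. Each pair of states in $T^i$ falsifies $\psi_{i,z}$ for at most one $z$. Hence some $\psi_{i,z}$ is falsified by at most $\binom u2/(n-1)\le u^2/n$ of these pairs. Removing one state from each such pair shows that $\eps u\le\tau(T^i)\le u^2/n$. Thus $u\ge\eps n$ and $\tau(T^i)\ge\eps^2n$, which proves \eqref{taustar}.

Now choose $i$ with $\tau(T^i)=\tau^*$. A subteam of $T^i$ satisfies $\varphi_k$ if and only if it satisfies some $\psi_{i,z}$. In particular, the defect of $T^i$ with respect to each $\psi_{i,z}$ is at least $\tau^*$. We have $\dim(\psi_{i,z})=2$ and $\Dim(\psi_{i,z})=2^{n/2}$, so $\sdim(\psi_{i,z})\le\sqrt{2n}$ by Theorem~\ref{main}. For $t=(k+1)\sqrt{2n}/\tau^*$, inequality \eqref{super} and a union bound over $z$ give
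\[
  \Pr[(T^i)_t\models\varphi_k]\le ne^{-(k+1)}\le1/e .
\]
Hence $\theta(T)\le\theta(T^i)\le t$, and by \eqref{taustar},
\[
  \theta(T)\,m\le\eps^{-2}(k+1)\sqrt{2n}\,\min\{r,m/n\}.
\]
By the choice of $\gamma$,
\[
  \min\{r,m/n\}\le r^{1-\beta}(m/n)^\beta\le2n^{\gamma(1-\beta)-\beta}m^\beta=2m^\beta/\sqrt n .
\]
Finally, $m\ge u\ge\eps n$ gives $k\le\log_2(m/\eps)$. We conclude that $s_\Gamma(\eps,m)=O(m^\beta\log m)$, whence $\alpha(\Gamma)\le\beta$.
\end{proof}

Theorems~\ref{gap} and \ref{all} together give the description announced in the introduction.

\begin{corollary}
The sampling exponents of sets of formulas of $\EMDL$, or of $\ML(\idis)$, are exactly the numbers in $\{0\}\cup[1/2,1]$.
\end{corollary}

\begin{proof}
The exponent depends only on the properties that the formulas define, and the two logics define the same properties \cite{hlsv}.
\end{proof}

\section{Summary}

We introduced the sampling dimension, which measures how many random states are needed to falsify a formula in a team that is far from satisfying it. For $\Dim(\varphi)\ge2$ we bounded it by $2(\log_2\Dim(\varphi))^{1-1/\dim(\varphi)}$, and we showed that this estimate is sharp up to an absolute constant factor. For sets of formulas, we proved that the possible sampling exponents form the set $\{0\}\cup[1/2,1]$, and that under a bound on the lower dimension they are the numbers $1-1/j$.

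Theorem~\ref{gap} describes the sets with exponent below $1/2$ by an approximate form of upper dimension. We do not know a corresponding description of the sets with exponent below $1$. In the proof of Theorem~\ref{all}, each formula is an intuitionistic disjunction of relatively few formulas of lower dimension $2$. Does $\alpha(\Gamma)<1$ always imply that, on teams with $m$ states, the formulas of $\Gamma$ can be approximated by intuitionistic disjunctions of $\exp(m^c)$ formulas of bounded lower dimension, for some $c<1$?

\end{document}
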